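# Gather, Scatter, Repeat: A √f-Competitive Rule for Byzantine-Robust Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Defenses that penalize similar updates work well in heterogeneous federated learning, but worst-case robustness bounds cannot detect their benefit. We use an instance-wise benchmark: the largest shift $\Delta$ of the honest mean caused by deleting $f$ honest updates. For $N\ge3f$ updates in $\mathbb R^d$, at most $f$ of them malicious, we give a deterministic rule built from gather and scatter scores. It runs in time $O(N^2d)$ and has squared error $O(\sqrt{\min\{d,f\}})\,\Delta^2$ for all honest updates and all attacks. In comparison, GatScHA and nearest-neighbor mixing can lose a factor $\Omega(f)$, and the spectral filter CAF can lose $\Omega(N/f)$. We prove two lower bounds. For $d\ge N$, every rule based on iterated scoring of distance lists loses $\Omega(\sqrt f)$. Under the planted clique conjecture, with $f$ and $d$ fixed powers of $N$, no polynomial-time rule achieves the factor $\min\{d,f,N/f\}^{1/2-\delta}$. Under that conjecture, our exponent is therefore optimal among all efficient algorithms when $f\le\sqrt N$. For larger $f$, a gap remains.

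## 1 Introduction

In federated learning (FL), a server trains a model by aggregating updates from $N$ clients, up to $f$ of which may be malicious. When data are heterogeneous, an attacker need not send outliers. In a Sybil attack, the malicious clients send plausible updates that all lean the same way (Fung et al., 2018; Baruch et al., 2019).

Ergisi, Massny, and Bitar (2026) address both kinds of attack with GatScHA. Its *gather* score removes remote updates, and its *scatter* score discounts updates with tightly clustered neighbors. In their experiments, it survives attacks that destroy rules with optimal worst-case guarantees, although its own guarantee is weaker. They leave open both this discrepancy and the effect of attacks that are only partly Sybil.

Worst-case guarantees cannot settle these questions, because they are tight on instances where honest clients themselves send identical updates. Suppose instead that the honest updates are orthonormal. The standard guarantee permits an error of order $\sqrt{f/N}$, and colluders can shift common rules by order $f/N$. Yet deleting $f$ honest updates shifts the mean by only about $\sqrt f/N$. Exhaustive search always matches this last quantity, which we call $\Delta$, up to a factor of two (Steinhardt et al., 2018). We therefore ask: *How close to $\Delta$ can gather and scatter scores come against all attacks, and can any efficient method come closer?*

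**Contributions** We call a rule $R$-competitive if its squared error never exceeds $R\Delta^2$. We propose GSR (Gather, Scatter, Repeat), which uses a new scatter score and recomputes it over several passes. For $N\ge3f$, GSR has the same asymptotic cost as GatScHA and is $O(\sqrt{\min\{d,f\}})$-competitive. Merged with the spectral filter CAF (Allouah et al., 2025), it also retains that filter's guarantee.

We then show that the square root is a barrier, unconditionally for score-based rules and conditionally for all efficient rules when $f\le\sqrt N$. The table assumes $N\ge4f$ and $f\ge5$. Its unconditional lower bounds use $d>N$, and in its last row $f$ and $d$ are fixed powers of $N$.

| Rule | Competitive ratio |
|---|---|
| GatScHA; nearest-neighbor mixing with a standard rule | $\Omega(f)$ |
| CAF | $\Omega(N/f)$ |
| Best upper bound we know from earlier techniques | $O(\min\{d,f,N/f\})$ |
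| **GSR** | $O(\min\{\sqrt d,\sqrt f\})$ |
| **GSR merged with CAF** | $O(\min\{\sqrt d,\sqrt f,N/f\})$ |
| Every score-based rule | $\Omega(\sqrt f)$ |
| Every polynomial-time rule, assuming planted clique | cannot achieve $\min\{d,f,N/f\}^{1/2-\delta}$ |

## 2 System Model and Related Work

### 2.1 System Model

**Notation** Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $\mu_S$ is the mean of the updates $x_i\in\mathbb R^d$ with $i\in S$. Throughout, $1\le f<N/2$ and
$$s=N-2f,\qquad q=N/s,\qquad d'=\min\{d,f\}.$$
Thus $q\le3$ when $N\ge3f$. The trimmed mean $\mathrm{TM}$ of $N$ numbers is their average after the $f$ largest and the $f$ smallest are removed.

**Threat Model** The unknown honest set $\mathcal H\subseteq[N]$ has size $n\ge N-f$. The other clients see everything and send arbitrary vectors. The server knows $N$ and the upper bound $f$. We write $\Sigma$ for the empirical covariance of the honest updates, $\lambda_1$ for its top eigenvalue, and $\zeta=\max_{i\in\mathcal H}\|x_i-\mu_{\mathcal H}\|$.

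**Learning Objective** The server minimizes the average honest loss $\mathcal L_{\mathcal H}$. In distributed gradient descent (D-GD), honest clients send their gradients at $\theta^{(t)}$, and the server steps along the negative aggregate.

**Robust Aggregation** Our benchmark is the resilience parameter of Steinhardt et al. (2018).

**Definition 2.1.** Let
$$\Delta=\Delta(\mathcal H)=\max\{\|\mu_S-\mu_{\mathcal H}\|:\ S\subseteq\mathcal H,\ |S|\ge n-f\}.$$
A rule is *$R$-competitive* if its output $\hat x$ satisfies $\|\hat x-\mu_{\mathcal H}\|^2\le R\,\Delta(\mathcal H)^2$ for all inputs and all $\mathcal H$ with $|\mathcal H|\ge N-f$.

Without limits on computation, $\Delta$ is the right scale. Choose an admissible set $\mathcal H'$ minimizing $\Delta(\mathcal H')$ and output its mean. Comparing both means with $\mu_{\mathcal H\cap\mathcal H'}$ shows that this rule is $4$-competitive.

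Conversely, let $n=N-f$, let $S$ attain the maximum, and let the malicious clients send $\mu_S$. Together with $S$, they form a second admissible honest set, whose mean is $\Delta$ away from $\mu_{\mathcal H}$. Every rule errs by at least $\Delta/2$ in one of these two situations.

### 2.2 Related Work and Motivation

Distance-based defenses include Krum (Blanchard et al., 2017) and nearest-neighbor mixing (NNM), which replaces each update by the mean of its $N-f$ nearest updates. NNM gives squared error $O(\frac fN\operatorname{tr}\Sigma)$ when followed by a standard rule (Allouah et al., 2023). GatScHA scores each client by the inverse squared distance to its $(N-f-1)$-st neighbor and discards the $f$ lowest scores. It multiplies each remaining score by the standard deviation of the $f$ nearest updates. Its squared error is at most $10\zeta^2$.

Spectral filters (Diakonikolas et al., 2017; Allouah et al., 2025) improve the trace bound to $O(\frac fN\lambda_1)$. This can still far exceed $\Delta^2$. Cambus et al. (2025) study approximation ratios for a benchmark that depends on all inputs, including the malicious ones. Ours depends only on the honest updates.

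Earlier techniques give three competitive ratios. Coordinate-wise trimming gives $d$, and removing remote updates gives $O(f)$. Spectral filtering gives $O(N/f)$, because resilient sets contain cores of bounded covariance (Steinhardt et al., 2018; Steinhardt, 2018).

The closest algorithmic result is that of Chan et al. (2016), who approximate $k$-sparse PCA in $N$ variables within $\min\{\sqrt k,N/k\}$ by testing matrix columns and the top eigenvector. Our square root has the same origin. We must additionally handle an unknown center and scores that the adversary can corrupt. We do so with directional trimmed means, as in Lugosi and Mendelson (2021), and the averaging argument behind the Frank–Wolfe method (Frank & Wolfe, 1956). Related certificates are known for random data (Diakonikolas et al., 2025) and for data with bounded moments (Hopkins & Tiegel, 2026).

Hopkins and Li (2019) give evidence from small-set expansion that resilience is hard to exploit. Their reduction to estimation itself needs a nonstandard variant of that problem. Planted clique reductions are known for sparse PCA (Berthet & Rigollet, 2013) and for certifying restricted isometry (Koiran & Zouzias, 2014). Brennan and Bresler (2020) treat robust *sparse* mean estimation under strengthened conjectures. To our knowledge, Theorem 4.3 is the first polynomial lower bound on the competitive ratio that follows from the standard conjecture.

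## 3 Robust Aggregation with Repeated Scatter Scores

### 3.1 The GSR Rule

The gather step follows GatScHA, but tolerates a few remote honest updates. The scatter score is new. Given the current aggregate $z$, it is
$$\omega_i=\mathrm{TM}\big(\langle x_i-z,\;x_l-z\rangle:\ l\in[N]\big).\tag{1}$$
The weighted mean of these inner products is zero. A client that is unusually similar to a few others is therefore dissimilar to the rest, and trimming leaves it with a negative score.

**Algorithm 1: GSR**

*Input:* $x_1,\dots,x_N$ and $f$. Set $h=\min\{f,\lceil s/2\rceil\}$, $\ell=N-f-h+1$, and $\tau=\lceil4q\sqrt{d'}\rceil$.

1. *Gather.* Let $g_i$ be the $\ell$-th smallest of the distances $\|x_i-x_l\|$, $l\in[N]$. Let $\mathcal A$ contain every $i$ for which $g_i$ is at most the $\ell$-th smallest of $g_1,\dots,g_N$.
2. Set $m=|\mathcal A|-f$, and let $w$ be uniform on $\mathcal A$.
3. *Scatter and repeat.* For $t=1,\dots,\tau-1$:
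   - Compute the scores (1) for $i\in\mathcal A$ at $z=\sum_iw_ix_i$.
   - Let $v$ put weight $1/m$ on each of the $m$ highest scores, sharing weight equally among ties.
   - Set $w\leftarrow(tw+v)/(t+1)$.
4. Return $\sum_iw_ix_i$.

**Complexity** The weights depend only on the distances $D_{il}=\|x_i-x_l\|^2$, since
$$c_i:=\|x_i-z\|^2=(Dw)_i-\tfrac12w^\top Dw,\qquad \langle x_i-z,x_l-z\rangle=\tfrac12(c_i+c_l-D_{il}).$$
With linear-time selection, a pass costs $O(N^2)$. The total is $O(N^2(d+q\sqrt{d'}))$, which is $O(N^2d)$ for $N\ge3f$.

### 3.2 Theoretical Guarantees

The aggregation bounds make no assumption on the honest updates. All proofs are in Appendix A.

**Lemma 3.1** (Error of GSR)**.** *Let $f<N/2$, and let $r$ be the $h$-th largest of the deviations $\|x_i-\mu_{\mathcal H}\|$, $i\in\mathcal H$. The output of GSR satisfies*
$$\|\hat x-\mu_{\mathcal H}\|\le15q\sqrt{\frac{fr}{N}\,\Delta}+4q\Delta .$$

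For bounded $q$, the gather step alone leaves an error of order $fr/N+\Delta$. The scatter passes replace the first term by its geometric mean with $\Delta$.

**Theorem 3.2** (Competitive ratio)**.** *For every $f<N/2$, GSR is $800\,q^3\sqrt{\min\{d,f\}}$-competitive. If $N\ge3f$, its squared error is also*
$$O\Big(\frac fN\min\big\{\zeta\Delta,\ \sqrt{\lambda_1\operatorname{tr}\Sigma}\big\}\Big).$$

In particular, a scatter score is compatible with the optimal $f/N$ scaling, which Ergisi et al. (2026) obtain only by dropping theirs.

**Corollary 3.3** (Merging with a spectral filter)**.** *For $N\ge3f$, there is a polynomial-time rule with squared error*
$$O\Big(\min\Big\{\sqrt d\,\Delta^2,\ \sqrt f\,\Delta^2,\ \frac Nf\Delta^2,\ \frac fN\lambda_1\Big\}\Big).$$
*In particular, it is $O(N^{1/3})$-competitive.*

The earlier bound $\min\{d,f,N/f\}$ can be as large as $N^{1/2}$.

**Theorem 3.4** (Convergence with D-GD)**.** *Let $f<N/2$, and let $\mathcal L_{\mathcal H}$ be $L$-smooth with $\mathcal L_1=\mathcal L_{\mathcal H}(\theta^{(1)})-\inf\mathcal L_{\mathcal H}<\infty$. Suppose the honest gradients have $\Delta\le\Delta_*$ at every $\theta$. Then D-GD with GSR and step size $1/L$ satisfies*
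$$\frac1T\sum_{t=1}^T\|\nabla\mathcal L_{\mathcal H}(\theta^{(t)})\|^2\le\frac{2L\mathcal L_1}{T}+800\,q^3\sqrt{\min\{d,f\}}\,\Delta_*^2 .$$

## 4 Lower Bounds

**Existing Rules** The attack on GatScHA and NNM below is partly Sybil. Each malicious update has one shared component and one private component.

**Proposition 4.1.** *Let $f\ge2$, $N\ge4f$, and $d>N$. GatScHA has competitive ratio at least $f/100$. NNM followed by any rule whose output stays in the coordinate-wise range of its inputs has ratio at least $f/16$. CAF has ratio at least $N/(64f)$.*

**Score-Based Rules** Start with the same label for all clients. In each round, append to the label of client $i$ the multiset of pairs $(\|x_i-x_l\|,\text{ label of }l)$, $l\in[N]$. This is the classical color refinement procedure, and its first round produces the sorted distance lists.

A rule is *score-based* if it outputs $\sum_iw_ix_i$ with $\sum_iw_i=1$ and gives equal weights to clients whose labels agree in all rounds. There is no limit on computation. With ties shared equally, the class contains GSR, Krum, and the $f$-agnostic variant of GatScHA. It does not cover spectral filters or GatScHA's neighborhood standard deviation.

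**Theorem 4.2** (Unconditional lower bound)**.** *There is an absolute constant $c>0$ such that, for $f\ge5$, $N\ge3f$, and $d\ge N$, every score-based rule has competitive ratio at least $c\sqrt f$.*

In this range, the optimal ratio of score-based rules is therefore $\Theta(\sqrt f)$.

**Efficient Rules** We use the search form of the *planted clique conjecture* (Jerrum, 1992; Kučera, 1995). Fix $\eta>0$, and plant a clique of prescribed size between $p^{\eta}$ and $p^{1/2-\eta}$ at a random location in $G(p,1/2)$. The conjecture states that no randomized polynomial-time algorithm recovers it with probability at least $1/2$ for all large $p$.

**Theorem 4.3** (Computational lower bound)**.** *Assume the planted clique conjecture. Fix rational $\alpha\in(0,1)$, $\gamma>0$, and $\delta\in(0,1/2)$. Let $f=\lfloor N^\alpha\rfloor$, $d=\lfloor N^\gamma\rfloor$, and*
$$R=\min\{d,f,N/f\}^{1/2-\delta}.$$
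*No randomized polynomial-time rule guarantees $\|\hat x-\mu_{\mathcal H}\|^2\le R\Delta^2+N^{-2}$ with probability at least $2/3$ for all large $N$, all inputs in $\{0,\pm1\}^d$, and all admissible $\mathcal H$.*

This matches the exponent in Theorem 3.2 whenever $f\cdot\min\{d,f\}\le N$, and in particular when $f\le\sqrt N$. Momentum, client histories, and further interaction do not remove the barrier.

**Corollary 4.4** (Learning)**.** *Under the assumption and parameters of Theorem 4.3, consider the losses $\frac12\|\theta-x_i\|^2$ with $x_i\in\{0,\pm1\}^d$. No FL algorithm with polynomial total running time guarantees $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le R\Delta_*^2+N^{-2}$ on all such problems with probability at least $2/3$.*

## 5 Limitations and Discussion

We do not determine the best efficient ratio when $N/f$ is much smaller than $\min\{d,f\}$. In the worst case over $d$ and $f\le N/3$, our results place its exponent in $N$ between $1/4$ (conditionally) and $1/3$.

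When $f/N$ is a constant, a spectral filter is already $O(1)$-competitive. There GSR improves on the ratios of GatScHA and NNM, and Theorem 4.2 shows that score-based rules cannot match the filter. For $d\ge f$, GSR improves on all the earlier bounds when $1\ll f\ll N^{2/3}$.

The constants are not optimized, the convergence theorem uses full gradients, and we report no experiments. GSR needs an upper bound $f$. Its guarantees remain valid when $f$ is an overestimate, with $\Delta$ evaluated at that value.

## 6 Conclusion

Measured instance by instance, penalizing similarity has a provable benefit. For $N\ge3f$, repeated scatter scores achieve ratio $O(\sqrt f)$ against every attack at the cost of computing pairwise distances. In high dimension, no score-based rule has a better order. For $f\le\sqrt N$, an efficient rule with a better exponent would refute the planted clique conjecture.

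## A Proofs

Write $\mu=\mu_{\mathcal H}$ and $y_i=x_i-\mu$. We begin with three properties of $\Delta$.

**Proposition A.1** (Small sums)**.** *Let $\sigma$ be the maximum of $\|\sum_{i\in S}y_i\|$ over $S\subseteq\mathcal H$ with $|S|\le f$. Then $s\Delta\le\sigma\le N\Delta$. Consequently, $\Delta\le f\zeta/s$ and $\Delta^2\le fn\lambda_1/s^2$.*

*Proof.* We have $\sum_{i\in S}y_i=-(n-|S|)(\mu_{\mathcal H\setminus S}-\mu)$ and $s\le n-|S|\le N$. The triangle inequality gives $\sigma\le f\zeta$. The matrix with rows $y_i$, $i\in\mathcal H$, has squared operator norm $n\lambda_1$, so $\sigma^2\le fn\lambda_1$. □

**Proposition A.2** (Few large deviations)**.** *For $S\subseteq\mathcal H$ with $|S|\le f$ and every positive semidefinite $M$,*
$$\sum_{i\in S}\sqrt{y_i^\top My_i}\le\sqrt{2\pi\operatorname{tr}M}\;N\Delta .$$

*Proof.* For any vector $\xi$, split $S$ by the sign of $\langle\xi,y_i\rangle$. Proposition A.1 gives $\sum_{i\in S}|\langle\xi,y_i\rangle|\le2N\Delta\|\xi\|$. Take expectations over $\xi\sim\mathcal N(0,M)$, using $\mathbb E|\langle\xi,y\rangle|=\sqrt{(2/\pi)\,y^\top My}$ and $\mathbb E\|\xi\|\le\sqrt{\operatorname{tr}M}$. □

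**Proposition A.3** (Trimmed means)**.** *For all $u,z\in\mathbb R^d$,*
$$\big|\mathrm{TM}(\langle u,x_l-z\rangle:l\in[N])-\langle u,\mu-z\rangle\big|\le\Delta\|u\|.$$

*Proof.* Let $b=N-n\le f$. For $j>b$, the $j$-th smallest of all $N$ values is at least the $(j-b)$-th smallest honest value. Hence the trimmed mean is at least the average of the honest order statistics $f-b+1,\dots,n-f$. This is at least the average of the $n-f$ smallest honest values, which is at least $\langle u,\mu-z\rangle-\Delta\|u\|$. Replacing $u$ by $-u$ gives the other inequality. □

### A.1 Proof of Lemma 3.1

**Bounding $r$.** Apply Proposition A.2 to the $h$ largest honest deviations, with $M$ the projector onto their span. Then $\operatorname{tr}M\le d'$, so $hr\le\sqrt{2\pi d'}\,N\Delta$. Since $f/h\le\max\{1,2f/s\}\le q$,
$$\frac{fr}{N}\le\sqrt{2\pi d'}\;q\Delta.\tag{2}$$

**The gather step.** The core $\mathcal C=\{i\in\mathcal H:\|y_i\|\le r\}$ has at least $n-h+1\ge\ell$ members, and each has $g_i\le2r$. Hence $g_i\le2r$ for all $i\in\mathcal A$.

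Since $2h\le s+1$, we have $2\ell>N$. The $\ell$ nearest updates of any $i\in\mathcal A$ therefore include a member of $\mathcal C$, and
$$\|y_i\|\le3r\qquad(i\in\mathcal A).\tag{3}$$
Moreover, $|\mathcal A\cap\mathcal H|\ge m\ge s-h+1>s/2$ and $|\mathcal H\setminus\mathcal A|\le N-\ell<2f$. Put $\mu^*=\mu_{\mathcal A\cap\mathcal H}$. Splitting $\mathcal H\setminus\mathcal A$ into two sets of size at most $f$ gives
$$\|\mu^*-\mu\|=\frac{\|\sum_{i\in\mathcal H\setminus\mathcal A}y_i\|}{|\mathcal A\cap\mathcal H|}\le\frac{2N\Delta}{s/2}=4q\Delta.\tag{4}$$

**One scatter pass.** Let $\mathcal W$ be the set of probability vectors on $\mathcal A$ with entries at most $1/m$, and write $x_v=\sum_iv_ix_i$. This convex set contains every $v$ and $w$ of the algorithm. It also contains the uniform vector $w^*$ on $\mathcal A\cap\mathcal H$.

Each element of $\mathcal W$ equals $\frac1m\mathbf 1$ minus a nonnegative vector of mass $f/m$. Therefore, by (3), every $v\in\mathcal W$ satisfies
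$$\|v-w^*\|_1\le\frac{4f}{s},\qquad\|x_v-\mu^*\|\le\Gamma:=\frac{12fr}{s}.\tag{5}$$

Let $z$ be the current aggregate. By (3), $\|x_i-z\|\le6r$ for $i\in\mathcal A$. Proposition A.3 and (4) give
$$|\omega_i-\langle x_i-z,\mu^*-z\rangle|\le6r(1+4q)\Delta\le30qr\Delta .$$
This holds for malicious and honest $i$ alike. The selected $v$ maximizes $\sum_iv_i\omega_i$ over $\mathcal W$, so
$$\begin{aligned}
\langle x_v-\mu^*,z-\mu^*\rangle&=\sum_i(v_i-w_i^*)\langle x_i-z,z-\mu^*\rangle\\
&\le-\sum_i(v_i-w^*_i)\omega_i+\frac{4f}{s}\cdot30qr\Delta\ \le\ 10q\Gamma\Delta .
\end{aligned}\tag{6}$$

**Repetition.** Let $z_t$ be the aggregate before pass $t$, so that $\hat x=z_\tau$. Set $E_t=t(z_t-\mu^*)$. Then $\|E_1\|\le\Gamma$ and $E_{t+1}=E_t+(x_v-\mu^*)$. By (5) and (6),
$$\|E_{t+1}\|^2\le\|E_t\|^2+20t\,q\Gamma\Delta+\Gamma^2 .$$
Summing and dividing by $\tau^2$ yields $\|\hat x-\mu^*\|^2\le\Gamma^2/\tau+10q\Gamma\Delta$.

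By (2), $\Gamma=12q\,fr/N\le31q^2\sqrt{d'}\Delta$, so $\Gamma/\tau\le8q\Delta$. Thus
$$\|\hat x-\mu^*\|^2\le18q\Gamma\Delta=216\,q^2\,\frac{fr}{N}\,\Delta .$$
Taking square roots and adding (4) proves the lemma. □

### A.2 Proof of Theorem 3.2

Lemma 3.1 and (2) give
$$\|\hat x-\mu\|\le\big(15(2\pi)^{1/4}+4\big)\,q^{3/2}(d')^{1/4}\Delta ,$$
and the square of the constant is below $800$.

Now let $N\ge3f$, so that $q\le3$ and $h\ge f/3$. The squared error is $O((fr/N+\Delta)\Delta)$. The bound $r\le\zeta$ and Proposition A.1 give $fr/N+\Delta=O(f\zeta/N)$, which proves the first bound in the minimum.

For the second, $hr^2\le n\operatorname{tr}\Sigma$ gives $fr/N=O(\sqrt{f\operatorname{tr}\Sigma/N})$. Proposition A.1 gives $\Delta=O(\sqrt{f\lambda_1/N})$, and $\lambda_1\le\operatorname{tr}\Sigma$. □

### A.3 Proof of Corollary 3.3

We use the following result of Allouah et al. (2025). Run with parameter $f'<N/2$, CAF takes polynomial time. For every $S\subseteq[N]$ of size $N-f'$, with covariance $\Sigma_S$, its output $z_2$ satisfies
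$$\|z_2-\mu_S\|^2\le\frac{6f'}{N-f'}\Big(1+\frac{f'}{N-2f'}\Big)^2\lambda_{\max}(\Sigma_S).$$
Take $g=\lfloor f/8\rfloor$ and $f'=f+2g\le5N/12$, so the coefficient is $O(f/N)$. Every $S\subseteq\mathcal H$ of size $N-f'$ has $\|\mu_S-\mu\|=O(\Delta)$, as in (4), and $\lambda_{\max}(\Sigma_S)=O(\lambda_1)$. Hence $\|z_2-\mu\|^2=O(f\lambda_1/N)$.

For $f\ge8$, we choose $S$ by the core argument of Steinhardt et al. (2018). Fix $M\succeq0$ with trace one. By Proposition A.2, all but $g$ honest clients have $y_i^\top My_i\le\Lambda:=2\pi N^2\Delta^2/g^2$. The minimax theorem then gives $a\in[0,1]^{\mathcal H}$ with
$$\sum_i(1-a_i)\le g,\qquad\sum_ia_iy_iy_i^\top\preceq N\Lambda I.$$
At most $2g$ entries of $a$ are below $1/2$. Choosing $S$ among the others gives $\lambda_{\max}(\Sigma_S)=O(\Lambda)$, and so $\|z_2-\mu\|^2=O(N\Delta^2/f)$. For $f<8$, GSR is already $O(1)$-competitive.

Finally, let $z_1$ be the output of GSR. If $z_1=z_2$, return it. Otherwise let $u=(z_2-z_1)/\|z_2-z_1\|$ and return
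$$z_1+\mathrm{TM}(\langle u,x_l-z_1\rangle:l\in[N])\,u .$$
By Proposition A.3, this point is within $\Delta$ of the projection of $\mu$ onto the line through $z_1$ and $z_2$. Its squared error is therefore at most $\min_j\|z_j-\mu\|^2+\Delta^2$. The extra $\Delta^2$ is absorbed by each claimed bound. The last assertion follows from $\min\{\sqrt f,N/f\}\le N^{1/3}$. □

### A.4 Proof of Theorem 3.4

Let $g=\nabla\mathcal L_{\mathcal H}(\theta^{(t)})$, and let $\hat x$ be the aggregate in round $t$. Smoothness gives
$$\mathcal L_{\mathcal H}(\theta^{(t+1)})-\mathcal L_{\mathcal H}(\theta^{(t)})\le-\frac{\langle g,\hat x\rangle}{L}+\frac{\|\hat x\|^2}{2L}=\frac{\|\hat x-g\|^2-\|g\|^2}{2L}.$$
Apply Theorem 3.2 and sum over $t$. □

### A.5 Proof of Proposition 4.1

**GatScHA and NNM.** Let $e_0,\dots,e_N$ be coordinate vectors. The $N-f$ honest clients send $x_i=e_i$, and the $f$ malicious clients send $x_j=(e_0+e_j)/2$. Here $n\lambda_1=1$, so $\Delta^2\le4f/N^2$. Squared distances are $1/2$ between malicious clients, $3/2$ across the two groups, and $2$ between honest clients.

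The gather score of GatScHA is $2/3$ for malicious clients and $1/2$ for honest clients, so all malicious clients survive. Their scatter score is $\frac12\sqrt{1-1/f}$, and honest scatter scores are at most $1$. Thus every unnormalized weight is at most $1/2$, and every malicious weight is at least $1/5$. The $e_0$-coordinate of the output is at least $f/(5N)$, while that of $\mu$ is zero. The ratio is at least $f/100$.

Under NNM, every neighborhood contains all malicious clients. Every mixed vector, and hence the final output, has $e_0$-coordinate $f/(2(N-f))$. The ratio is at least $f/16$.

**CAF.** This filter starts from unit weights. In each iteration, it computes the squared projections $p_i$ of the centered updates on the top eigenvector of the weighted covariance. It then multiplies weight $i$ by $1-p_i/\max_jp_j$. It stops when the total weight is below $N-2f$ and returns the examined weighted mean with the smallest top eigenvalue.

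Choose $b\in\{f-1,f\}$ with $N-b$ even. Split the honest clients equally between $\pm e_1$, and place $b$ malicious clients at $\sqrt{N/(4f)}\,e_2$. The covariance is diagonal, with entries at least $3/4$ along $e_1$ and at most $1/4$ along $e_2$.

The first iteration sets all honest weights to zero, so CAF stops and returns the plain mean. Its squared error is $b^2/(4fN)\ge f/(16N)$. Since $\Delta\le2f/N$, the ratio is at least $N/(64f)$. □

### A.6 Proof of Theorem 4.2

We use the following consequence of Cook et al. (2018) and Tikhomirov and Youssef (2019). There is an absolute constant $C_0\ge1$ such that, for every even $k$ with $4\le k\le n/2$, some simple $k$-regular graph on $n$ vertices has adjacency operator of norm at most $C_0\sqrt k$ on $\mathbf 1^\perp$.

Let $b$ be the largest odd integer not exceeding $f$, and let $n=N-b$. Put a clique on a set $\mathcal B$ of $b$ malicious clients. Put a disjoint $(b-1)$-regular graph of the above kind on the honest clients. Let $A$ be the adjacency matrix of the union, and let $\lambda=C_0\sqrt f$. The matrix $I+A/\lambda$ is positive semidefinite, so it is the Gram matrix of unit vectors $x_1,\dots,x_N\in\mathbb R^N$.

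Every client has $b-1$ others at squared distance $2-2/\lambda$ and the remaining ones at squared distance $2$. By induction, all labels agree in every round. A score-based rule therefore outputs the plain mean. Since $\mu_{\mathcal B}\perp\mu$, its squared error is
$$\frac{b^2}{N^2}\|\mu_{\mathcal B}-\mu\|^2\ \ge\ \frac{b^2}{N^2}\cdot\frac{1+(b-1)/\lambda}{b}\ \ge\ \frac{b^2}{\lambda N^2}.$$
The honest Gram matrix has norm at most $2$ on $\mathbf 1^\perp$, so $n\lambda_1\le2$. Proposition A.1 gives $\Delta^2\le18f/N^2$. The ratio is at least $b^2/(18f\lambda)=\Omega(\sqrt f)$. □

### A.7 Proofs of Theorem 4.3 and Corollary 4.4

Suppose such a rule exists. We use it to recover a planted clique. The updates will be entrywise products of pairs of adjacency rows. This squares the number of malicious clients while keeping the dimension fixed.

**Parameters.** Let $\eta=\delta/8$. Consider a graph on $p$ vertices with a planted clique $K$ of size $3k$, where $\nu=\lfloor p/3\rfloor$ and $k=\lfloor\nu^{1/2-\eta}\rfloor$. For large $p$, this size is covered by the conjecture with parameter $\eta/2$.

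Set $\beta=\min\{\alpha,1-\alpha,\gamma\}$, $N=\lceil\nu^{1/\beta}\rceil$, and $M=\lfloor f/\nu\rfloor$. For large $\nu$,
$$d\ge\nu,\qquad 1\le M,\qquad M\nu\le f\le2M\nu,\qquad M\nu^2\le N,\qquad s\ge N/2,\qquad 1\le R\le(2\nu)^{1/2-\delta}.$$

**The instance.** Fix disjoint vertex sets $U,V,W$ of size $\nu$, and let $K_U,K_V,K_W$ be their intersections with $K$. For $u\in U\cup V$, let $a_u\in\{\pm1\}^W$ record adjacency to $W$, with $+1$ for an edge. Define the entrywise products
$$z_{uv}=a_u\circ a_v\qquad(u\in U,\ v\in V).$$
The input consists of $M$ copies of each $z_{uv}$ and $N-M\nu^2$ zero vectors, padded with zeros to dimension $d$. We call the copies with $(u,v)\in K_U\times K_V$ malicious and all other inputs honest.

**Typical events.** Let $a_u^\circ$ and $z_{uv}^\circ$ denote the same vectors before the clique is planted. With probability $1-o(1)$, the following hold.

- **(E1)** The sizes $|K_U|,|K_V|,|K_W|$ lie in $[k/2,2k]$. Every vertex outside $K$ has at most $0.6|K_W|$ neighbors in $K_W$.
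- **(E2)** For every $S\subseteq U\times V$ with $|S|\le4k^2$, we have $\|\sum_{S}z^\circ_{uv}\|\le3k\sqrt\nu$.
- **(E3)** For every $J\subseteq U\cup V$ with $|J|\le2k$, the restriction of $\sum_Ja_u^\circ$ to $K_W$ has norm at most $\sqrt\nu$.

Event (E1) follows from Chernoff bounds and a union bound.

For (E2), we use the restricted isometry theorem for bounded orthonormal systems (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Theorem 12.31). Let $\Phi$ contain the values of $P$ orthonormal functions, each bounded by one, at $\nu$ independent samples. If $\nu\ge Cj\log^4P$, then with probability $1-o(1)$ as $P\to\infty$, all $j$-sparse vectors $\xi$ satisfy $\|\Phi\xi\|^2\le2\nu\|\xi\|^2$.

Here the functions are the $P=\nu^2$ characters $\epsilon\mapsto\epsilon_u\epsilon_v$ on $\{\pm1\}^{U\cup V}$. Each vertex of $W$ supplies one independent uniform sample. Taking $j=4k^2\le4\nu^{1-2\eta}$ and $\xi=\mathbf 1_S$ gives (E2).

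For (E3), condition on $K$ with $|K_W|\le2k$. Fix $J$ and a unit vector in $\mathbb R^{K_W}$. By Hoeffding's inequality, its inner product with the restricted sum exceeds $\sqrt\nu/2$ with probability at most $e^{-\nu/(16k)}$. A $1/2$-net of the sphere has at most $5^{2k}$ points, and there are at most $(2\nu+1)^{2k}$ sets $J$. The union bound succeeds because $k^2\log\nu=o(\nu)$.

From now on, assume (E1)–(E3). The number $b=M|K_U||K_V|$ of malicious clients satisfies $Mk^2/4\le b\le4Mk^2\le f$.

**The honest inputs have small $\Delta$.** Let $S$ be a set of at most $4k^2$ pairs outside $K_U\times K_V$. We split $\sum_Sz_{uv}$ into four parts.

1. On coordinates outside $K_W$, we have $z_{uv}=z_{uv}^\circ$. By (E2), this part has norm at most $3k\sqrt\nu$.
2. On $K_W$, pairs with $u,v\notin K$ also have $z_{uv}=z_{uv}^\circ$. They contribute at most $3k\sqrt\nu$.
3. On $K_W$, pairs with $u\in K$ and $v\notin K$ have $z_{uv}=a_v^\circ$. Their sum is $\sum_vt_va_v^\circ$ with $0\le t_v\le2k$ and $\sum_vt_v\le4k^2$. The vector $t/(2k)$ is a convex combination of indicators of sets of size at most $2k$. By (E3), this part contributes at most $2k\sqrt\nu$.
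4. Symmetrically, pairs with $u\notin K$ and $v\in K$ contribute at most $2k\sqrt\nu$ on $K_W$.

Thus $\|\sum_Sz_{uv}\|\le10k\sqrt\nu$. A set of at most $2\nu$ honest pairs splits into at most $\nu/k^2$ such sets, so its sum has norm at most $10\nu^{3/2}/k$.

Now take at most $f\le2M\nu$ honest inputs. The vector of their pair multiplicities, divided by $M$, is a convex combination of indicators of sets of at most $2\nu$ honest pairs. Their sum therefore has norm at most
$$\rho:=10M\nu^{3/2}/k .$$
Averaging over all $f$-subsets of $\mathcal H$ gives $\|\mu\|\le\rho/f$. Hence $\sigma\le2\rho$ in Proposition A.1, and $\Delta\le4\rho/N$.

**Recovering the clique.** Run the rule, and compute
$$Y=\sum_{i\in[N]}x_i-N\hat x=\sum_{i\notin\mathcal H}x_i-b\mu-N(\hat x-\mu).$$
The malicious sum equals $b$ on every coordinate of $K_W$. By (E2), its remaining coordinates have norm at most $3Mk\sqrt\nu\le\rho$. When the rule succeeds,
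$$\|Y-b\mathbf 1_{K_W}\|\le\rho+\rho+4\rho\sqrt R+1\le7\rho\sqrt R .$$

Let $\widehat W=\{c\in W:Y_c>Mk^2/8\}$. On every coordinate where $\widehat W$ and $K_W$ disagree, $Y-b\mathbf 1_{K_W}$ has magnitude at least $Mk^2/8$. Hence
$$\frac{|\widehat W\triangle K_W|}{k}=O\Big(\frac{\rho^2R}{M^2k^5}\Big)=O\Big(\frac{R\nu^3}{k^7}\Big)=O(\nu^{7\eta-\delta})=o(1).$$
By (E1), for large $\nu$ the vertices with at least $0.8|\widehat W|$ neighbors in $\widehat W$ are exactly those of $K$. The procedure takes polynomial time and succeeds with probability at least $2/3-o(1)$. This contradicts the conjecture and proves Theorem 4.3.

**Learning.** Give every client the loss $\frac12\|\theta-x_i\|^2$, and let all clients follow the protocol. The execution can be simulated in polynomial time from $x_1,\dots,x_N$. The honest gradients $\theta-x_i$ have the same $\Delta$ at every $\theta$, and $\nabla\mathcal L_{\mathcal H}(\hat\theta)=\hat\theta-\mu$. An algorithm violating Corollary 4.4 would thus give a rule violating Theorem 4.3. □
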